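# A Direct Proof of the Input/Output Bounds for Equality-Constrained Primal-Dual Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— For convex problems with linear equality constraints, Simpson-Porco showed that the primal-dual gradient algorithm is passive around its KKT point. For strongly convex agent costs and no dual disturbance, he also bounded the $L_2$-gain from primal disturbance to primal error by the reciprocal of the smallest modulus of convexity. We prove both statements by multiplying one equation by the primal error and applying the Cauchy–Schwarz inequality. The proof uses no subsystem decomposition, port-Hamiltonian reformulation, or theorem of dissipativity theory. Since the cost need not be separable, his bound for augmented Lagrangians follows by substitution.**

## I. Introduction

In distributed optimization, agents with private costs seek a joint minimizer subject to shared constraints. The primal-dual algorithm of Kose [1] and Arrow *et al.* [2] does this by descending the Lagrangian in the decision variables and ascending it in the multipliers. When the algorithm runs online, one needs to know how far disturbances can push it from the optimizer.

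For strongly convex agent costs and linear equality constraints, Simpson-Porco [3, Theorem 4.1] bounded the effect of primal disturbances by a constant that involves neither the constraints nor the time constants. This note gives a shorter, self-contained proof of that theorem and of its augmented counterpart [3, Theorem 5.1].

### A. Related Literature

The proof in [3] splits the algorithm into three subsystems joined through six internal signals. It derives a dissipation relation for each, combines them, and quotes the lemma that output-strict passivity implies finite $L_2$-gain [4, Lemma 6.5]. A second decomposition handles augmentation. The gain bound is revisited in [5, Example 3.10] as an application of equilibrium-independent dissipativity, a theory developed there through Hill–Moylan-type conditions. Other measures of robustness are studied in [6], [7].

Stegink *et al.* [8] obtain passivity by putting the algorithm in port-Hamiltonian form. Van der Schaft [9, Section 2] gives a concise recent account: pass to energy variables, shift the Hamiltonian to the optimizer, and use skew-symmetry of the structure matrix. That section states no gain bound, but adding strong convexity and [4, Lemma 6.5] produces one. This combination is the shortest earlier route known to us.

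### B. Feedback vs. Inversion

Instead of asking how a disturbance travels around a feedback loop, we ask which disturbance is needed to produce a given error. It is a sum of three terms. After multiplication by the error, and with no dual disturbance, two of them are time derivatives of nonnegative quantities, and convexity bounds the third from below. The constraints and time constants occur only in the first two terms, which explains their absence from the gain bound.

The ingredients are classical. The quadratic function that appears is the Lyapunov function of [2], and its dissipation inequality is in [3] and, for passivity, in [8], [9]. The last step adapts the usual Cauchy–Schwarz proof that a strongly monotone operator has a Lipschitz inverse. That argument is familiar from input/output theory [10] and from monotone circuits [11]. Indeed, our three terms are the voltages across an inductor, a capacitor, and a nonlinear resistor in series.

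### C. Contributions

The contribution is the economy of the proof. Relative to [3], both decompositions, all internal signals, and the quoted lemma disappear. Relative to the combination of [9] and [4], the saving is more modest, because the underlying dissipation inequality is the same. We dispense with the change of variables and the port-Hamiltonian form, and we replace the lemma by Cauchy–Schwarz and a division. This replacement also lowers the bias term given by the textbook proof by a factor of $\sqrt2$, to a value that is attained in an example.

### D. Notation

The Euclidean norm is $\|\cdot\|_2$, and $\lambda_{\min}$ denotes the smallest eigenvalue of a symmetric matrix. A differentiable function $f:\mathbb R^n\to\mathbb R$ is *convex* if

$$(x-x')^{\mathsf T}(\nabla f(x)-\nabla f(x'))\ \ge\ m\|x-x'\|_2^2\qquad\text{for all }x,x' \tag{1}$$

holds with $m=0$, and *$m$-strongly convex* if it holds with $m>0$.

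## II. Review of $L_2$-Gain and Passivity

We need only the definitions. Consider a system with state $z$, input $w$, and output $y$, which has an equilibrium $(z^*,y^*)$ for $w=0$. A tilde denotes deviation from equilibrium, as in $\tilde y=y-y^*$. For a signal $w$, write $\|w\|_T=(\int_0^T\|w(t)\|_2^2\,\mathrm dt)^{1/2}$. Inputs are assumed to satisfy $\|w\|_T<\infty$ for every $T$.

The system has *$L_2$-gain at most $\gamma$* around $z^*$ if for each initial state there is a bias $\beta\ge0$ such that

$$\|\tilde y\|_T\le\gamma\|w\|_T+\beta\qquad\text{for all inputs }w\text{ and all }T\ge0 .$$

The infimum of such $\gamma$ is denoted by $\|\Sigma\|_{L_2}$. The system is *passive* around $z^*$ if there is a continuously differentiable storage function $V\ge0$ with $V(z^*)=0$ such that $\dot V\le\tilde y^{\mathsf T}w$ for all values of the state and input.

## III. Primal-Dual Algorithm with Disturbances

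Consider minimizing a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ subject to $Sx=b$, where $S\in\mathbb R^{r\times n}$. As in the theorems of [3], let $(x^*,\nu^*)$ be a solution of the KKT conditions

$$\nabla f(x^*)+S^{\mathsf T}\nu^*=0,\qquad Sx^*=b. \tag{2}$$

With input $w=(w_p,w_d)$ and output $y=(x,\nu)$, the disturbed algorithm is†

$$\Sigma_{\rm pd}:\quad\begin{cases}\tau_x\dot x=-\nabla f(x)-S^{\mathsf T}\nu+w_p\\ \tau_\nu\dot\nu=Sx-b+w_d,\end{cases} \tag{3}$$

where $\tau_x,\tau_\nu$ are symmetric positive definite. Put

$$V=\tfrac12\tilde x^{\mathsf T}\tau_x\tilde x+\tfrac12\tilde\nu^{\mathsf T}\tau_\nu\tilde\nu ,$$

and let $V_0$ be its initial value.

In [3], the time constants are diagonal, $S$ has full row rank $r<n$, and the cost is a sum $f(x)=\sum_i f_i(x_i)$. If each $f_i$ is strictly convex, this sum is convex. If each $f_i$ is $m_i$-strongly convex, adding the scalar inequalities (1) gives

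$$(x-x')^{\mathsf T}(\nabla f(x)-\nabla f(x'))\ge(x-x')^{\mathsf T}M(x-x'), \tag{4}$$

where $M=\mathrm{diag}(m_1,\dots,m_n)$, so $f$ is strongly convex with modulus $m_{\min}=\min_i m_i$. The next theorem therefore contains [3, Theorem 4.1].

†*Trajectories are locally absolutely continuous and satisfy (3) almost everywhere. They exist locally by Carathéodory's theorem, and our estimates hold for every trajectory on its interval of existence. For convex $f$, inequality (6) below gives $\dot V\le cV+\|w\|_2^2$ for a constant $c$, so trajectories extend to all $t\ge0$.*

## IV. $L_2$-Gain of the Primal-Dual Algorithm

*Theorem 4.1 (**Passivity and Gain**):* Consider $\Sigma_{\rm pd}$, and let $(x^*,\nu^*)$ satisfy (2).

(i) If $f$ is convex, then $\Sigma_{\rm pd}$ is passive around $(x^*,\nu^*)$.

(ii) If $f$ is $m$-strongly convex and $w_d=0$, then for every initial state, every $w_p$, and every $T\ge0$,

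$$\|\tilde x\|_T\le\frac1m\|w_p\|_T+\beta,\qquad\beta=\sqrt{V_0/m}. \tag{5}$$

In particular, for $m_i$-strongly convex agent costs, the gain from $w_p$ to $x$ satisfies $\|\Sigma_{\rm pd}\|_{L_2}\le1/m_{\min}$.

*Proof:* In case (i), set $m=0$. By (2), the dynamics (3) can be written as

$$w_p=\tau_x\dot x+S^{\mathsf T}\tilde\nu+\big(\nabla f(x)-\nabla f(x^*)\big),\qquad S\tilde x=\tau_\nu\dot\nu-w_d .$$

Multiply the first equation by $\tilde x^{\mathsf T}$, substitute the second for $S\tilde x$, and use (1):

$$\tilde x^{\mathsf T}w_p+\tilde\nu^{\mathsf T}w_d\ \ge\ \underbrace{\tilde x^{\mathsf T}\tau_x\dot x+\tilde\nu^{\mathsf T}\tau_\nu\dot\nu}_{=\,\dot V}+m\|\tilde x\|_2^2 . \tag{6}$$

This proves (i). For (ii), integrate (6) over $[0,T]$ with $w_d=0$. Since $V\ge0$ and $V_0=m\beta^2$, Cauchy–Schwarz gives

$$m\|\tilde x\|_T^2\le\|\tilde x\|_T\,\|w_p\|_T+m\beta^2 .$$

If $\|\tilde x\|_T\le\beta$, then (5) is immediate. Otherwise, divide by $m\|\tilde x\|_T$ and use $\beta^2/\|\tilde x\|_T\le\beta$. □

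The overlap with earlier proofs in the choice of $V$ is unavoidable. Let $U$ be any storage function for (i). At each state, both sides of $\dot U\le\tilde x^{\mathsf T}w_p+\tilde\nu^{\mathsf T}w_d$ are affine in the unrestricted vector $w$, so their linear parts agree. Hence $\nabla_xU=\tau_x\tilde x$ and $\nabla_\nu U=\tau_\nu\tilde\nu$. Since $U$ vanishes at $(x^*,\nu^*)$, it follows that $U=V$.

## V. $L_2$-Gain of the Augmented Primal-Dual Algorithm

For a symmetric positive semidefinite matrix $K\in\mathbb R^{r\times r}$, the augmented algorithm is

$$\Sigma_{\rm apd}:\quad\begin{cases}\tau_x\dot x=-\nabla f(x)-S^{\mathsf T}\nu-S^{\mathsf T}K(Sx-b)+w_p\\ \tau_\nu\dot\nu=Sx-b .\end{cases}$$

As observed in [3], augmentation adds convexity to the cost. It generally destroys separability, but Theorem 4.1 does not require separability, so no new analysis is needed.

*Theorem 5.1 (**Augmented Gain**):* Let $f(x)=\sum_if_i(x_i)$, where each $f_i$ is $m_i$-strongly convex, and let $(x^*,\nu^*)$ satisfy (2). Then $\Sigma_{\rm apd}$ satisfies (5) with $m$ replaced by $\mu=\lambda_{\min}(M+S^{\mathsf T}KS)$. In particular, the gain from $w_p$ to $x$ satisfies

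$$\|\Sigma_{\rm apd}\|_{L_2}\le\frac1{\lambda_{\min}(M+S^{\mathsf T}KS)} .$$

*Proof:* The system $\Sigma_{\rm apd}$ is $\Sigma_{\rm pd}$ with $w_d=0$ and cost $f(x)+\frac12(Sx-b)^{\mathsf T}K(Sx-b)$. The added term has zero gradient at $x^*$, so (2) still holds. The new cost satisfies (4) with $M+S^{\mathsf T}KS$ in place of $M$, and so is $\mu$-strongly convex. Apply Theorem 4.1(ii). □

Since $\mu$ is the minimum of $v^{\mathsf T}Mv+(Sv)^{\mathsf T}K(Sv)$ over unit vectors $v$, the bound is non-increasing in $K$ and never exceeds $1/m_{\min}$.

Two examples, which are not needed for the proofs, show that neither constant in (5) can be improved in general. In both, $f(x)=\frac12x^{\mathsf T}Mx$, $b=0$, and $(x^*,\nu^*)=(0,0)$.

(i) **Sinusoidal Disturbance:** Let $v$ be a unit eigenvector of $M+S^{\mathsf T}KS$ for $\mu$. Take $\tau_x=\varepsilon I_n$ and $\tau_\nu=\varepsilon^{-1}I_r$ with $\varepsilon>0$, and put $u=v-S^{\mathsf T}Sv$. Then

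$$x=v\sin t,\qquad\nu=-\varepsilon Sv\cos t,\qquad w_p=\mu v\sin t+\varepsilon u\cos t$$

is a trajectory of $\Sigma_{\rm apd}$. At $T=2\pi N$, we have $\|x\|_T^2=\pi N$ and $\|w_p\|_T^2=\pi N(\mu^2+\varepsilon^2\|u\|_2^2)$. Letting the integer $N$ tend to infinity gives

$$\|\Sigma_{\rm apd}\|_{L_2}\ge(\mu^2+\varepsilon^2\|u\|_2^2)^{-1/2}.$$

Since $\varepsilon$ is arbitrary, for each $M$, $S$, and $K$ (including $K=0$), no bound smaller than $1/\mu$ holds for all time constants.

(ii) **Free Response:** Take $M=mI_n$, $K=0$, $\tau_x=I_n$, $r<n$, and $w_p=0$. Start from $\nu(0)=0$ and a nonzero $x(0)\in\ker S$. Then $\nu\equiv0$ and $x(t)=e^{-mt}x(0)$, so

$$\lim_{T\to\infty}\|x\|_T^2=\frac{\|x(0)\|_2^2}{2m}=\frac{V_0}{m}.$$

The bias in (5) is thus attained as $T\to\infty$. Completing the square, as in the proof of [4, Lemma 6.5], gives the larger value $\sqrt{2V_0/m}$.

## VI. Conclusions

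For equality-constrained convex problems with a KKT point, multiplying the primal equation by the primal error proves passivity of the primal-dual algorithm. Under strong convexity, Cauchy–Schwarz then gives the primal gain bound of [3], and the augmented bound is the same statement for a different cost. The main argument makes no use of separability or of the rank or shape of $S$. It therefore also covers vector-valued agent states, redundant constraints, and $r\ge n$, which were outside the setting of [3]. Inequality constraints and gains from dual disturbances have not been considered here.
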